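\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\title{Vector variational principle in all directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cones for which the vector variational principle holds in all directions at once are
characterized. An infinite-dimensional reflexive Banach space is constructed in which every
closed normal cone has this property, that is, lies in a Bishop--Phelps cone.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{VECTOR VARIATIONAL PRINCIPLE IN ALL DIRECTIONS}{VECTOR VARIATIONAL PRINCIPLE IN ALL DIRECTIONS}

\section{Introduction}
Let $K\neq\{0\}$ be a closed convex cone in a real Banach space $Y$ and let
$S_K:=\{k\in K:\|k\|=1\}$. Let $f$ be a monotonically semicontinuous, $K$-bounded mapping
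from a complete metric space $X$ into $Y$. We ask whether there is $\bar x\in X$ with
\begin{equation}\label{all}
\Big(f(\bar x)-K\Big)\cap\Big(f(z)+d(z,\bar x)S_K\Big)=\emptyset
\quad\text{for all } z\neq\bar x.
\end{equation}
For $Y=\mathbb R$ and $K=[0,\infty)$ such a point is provided by Ekeland's Variational
Principle (EVP) \cite{ekeland}. In general, \eqref{all} requires one point to be minimal for
all the mappings $f+d(\cdot,\bar x)k$, $k\in S_K$.

The classical vector forms of EVP treat one fixed direction $k$, see \cite{gopfert}.
Bednarczuk and Zagrodny \cite{bz} proved \eqref{all} with $S_K$ replaced by any closed
bounded convex set $D\subset K$ such that $0\notin\cl(D+K)$. Related and more general
principles are given in \cite{gutierrez,hamel,liu,qiu1,qiu2,tammer}. They relax the
assumptions of closedness and boundedness, and they obtain transitivity of the underlying
relation from a convexity assumption or from a triangle inequality for the perturbation.

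The set $S_K$ is closed and bounded, and $0\notin\cl(S_K+K)$ means exactly that $K$ is
normal. For a normal cone, therefore, convexity is the only hypothesis of \cite{bz} which
$D=S_K$ lacks. We shall see that \eqref{all} can be achieved for all $f$ if and only if $K$
lies in a Bishop--Phelps cone. Such cones form the first of the two examples in Section 4 of
\cite{bz}. The second example consists of the cones scalarized by the norm in the sense of
Rolewicz \cite{rolewicz}, and up to renorming these are the normal cones. In finite
dimensions the two classes coincide. Do they differ in every infinite-dimensional Banach
space?

The Dvoretzky--Rogers theorem suggests that they do, and this is the case whenever $Y$
contains an unconditional basic sequence. Our main result is that the answer is nevertheless
negative. {\em There is an infinite-dimensional reflexive space $Y_0$ in which every closed
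normal cone lies in a Bishop--Phelps cone and every closed generating cone has an interior
point.} In $Y_0$ the condition $0\notin\cl(S_K+K)$ is thus necessary and sufficient for
\eqref{all}. This property is not a consequence of the absence of unconditional basic
sequences. We also construct a reflexive hereditarily indecomposable space $Y_1$ with a
normal cone for which \eqref{all} fails, even when $d$ is replaced by $d^{1/q}$ with an
arbitrary $q\ge1$.

Both spaces are variants of the space of Gowers and Maurey \cite{gm}, which builds on
\cite{maurey,schlumprecht}. We use the language of norming sets and exact pairs from
\cite{ad,atod,atol}, and for the dual space we follow an idea of Ferenczi \cite{ferenczi}.
What is added here is that the argument is carried out inside cones rather than subspaces,
and that, after a balancing of signs, it works for a norming set closed under taking moduli.
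All the estimates are proved in full.

Section 2 collects facts on cones. In Section 3 we determine the sets of directions, convex
or not, for which the variational principle holds, and we give examples. The two spaces are
constructed in Section 4. The main results, Theorems \ref{main} and \ref{second}, are proved
in Section 5.

\section{Preliminaries}
All spaces are real and all cones are convex and different from $\{0\}$. For a cone $K$ in a
Banach space $Y$ we write $u\le_K v$ if $v-u\in K$, and $K^*$ denotes the set of those
$y^*\in Y^*$ which are nonnegative on $K$. The cone {\em generated} by a sequence consists of
its finite linear combinations with nonnegative coefficients.

As in \cite{bz}, a mapping $f:X\to Y$ is {\em monotonically semicontinuous} (msc) if the
conditions $x_i\to x$ and $f(x_{i+1})\le_K f(x_i)$ for all $i$ imply $f(x)\le_K f(x_i)$ for
all $i$. It is {\em $K$-bounded} if $f(X)\subset M+K$ for a bounded set $M$.

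\begin{definition}
A cone $K\subset Y$ is {\em normal} if there is $C>0$ such that $\|u\|\le C\|u+v\|$ for all
$u,v\in K$. It is {\em well based} if it lies in a Bishop--Phelps cone, i.e.\ if there is
$y^*\in Y^*$ with $\langle y^*,k\rangle\ge\|k\|$ for all $k\in K$. It is {\em generating} if
$K-K=Y$.
\end{definition}

The closure of a normal cone is normal, and in a normal cone
\begin{equation}\label{normal}
\|u-v\|\le 2C\|u+v\|\quad\text{for } u,v\in K.
\end{equation}
Well based cones are normal. By separation, $K$ is well based if and only if
$0\notin\cl\conv S_K$. We use three known results.
\begin{enumerate}
\item[(F1)] Let $K$ be a closed cone in a Banach space. If $K$ is normal, then
$K^*-K^*=Y^*$. If $K\ne Y$ is generating, then $K^*$ is normal \cite[Chapter 2]{at}.
\item[(F2)] In a separable Banach space containing no isomorphic copy of $\ell_1$, each point
in the weak closure of a bounded set is the weak limit of a sequence from that set
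\cite{rosenthal}.
\item[(F3)] A Banach space with a shrinking and boundedly complete finite-dimensional
decomposition is reflexive (James's criterion, see \cite{sanders}).
\end{enumerate}

The next lemma is essentially known, cf.\ \cite{garcia}.

\begin{lemma}\label{weak}
Let $Y$ contain no isomorphic copy of $\ell_1$. If a closed normal cone $K\subset Y$ is not
well based, then $S_K$ contains a weakly null sequence.
\end{lemma}

\begin{proof}
The relation $0\in\cl\conv S_K$ involves only countably many points of $S_K$. Intersecting
$K$ with their closed span, we may assume that $Y$ is separable. Suppose that $0$ is not in
the weak closure of $S_K$. Then there are $y_1^*,\dots,y_n^*\in Y^*$ with
$\max_i|\langle y_i^*,k\rangle|\ge1$ for all $k\in S_K$. By (F1), $y_i^*=u_i^*-v_i^*$ with
$u_i^*,v_i^*\in K^*$. Hence $\sum_i(u_i^*+v_i^*)\ge1$ on $S_K$, and $K$ is well based, a
contradiction. Now apply (F2).
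\end{proof}

\section{Nonconvex sets of directions}
In the following theorem no assumption is made on the set of directions.

\begin{theorem}\label{evp}
Let $K$ be a closed cone in a Banach space $Y$, let $\emptyset\ne D\subset K$ and
$1\le q<\infty$. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] There is $C>0$ such that $\big(\sum_{i=1}^n t_i^q\big)^{1/q}\le C\|y\|$ whenever
$t_i\ge0$, $d_i\in D$ and $\sum_{i=1}^n t_id_i\le_K y$.
\item[(b)] There is $C>0$ such that for every complete metric space $X$, every msc and
$K$-bounded $f:X\to Y$, every $x\in X$ and $\varepsilon>0$, some $\bar x\in X$ satisfies
\begin{enumerate}
\item[(i)] $f(\bar x)\le_K f(x)$ and
$\varepsilon d(x,\bar x)^{1/q}\le C\|f(x)-f(\bar x)\|$,
\item[(ii)] $(f(\bar x)-K)\cap(f(z)+\varepsilon d(z,\bar x)^{1/q}D)=\emptyset$ for all
$z\ne\bar x$.
\end{enumerate}
\item[(c)] For every nonempty closed $X\subset\mathbb R$ and every continuous $K$-bounded
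$f:X\to Y$, some $\bar x\in X$ satisfies {\rm(ii)} with $\varepsilon=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). For $y\in K$ put
$$
\Phi(y):=\sup\Big\{\sum_{i=1}^n t_i^q\ :\ n\in\mathbb N,\ t_i\ge0,\ d_i\in D,\
\sum_{i=1}^n t_id_i\le_K y\Big\}.
$$
(Similar envelopes are used to renorm Banach lattices, see \cite[Section 1.f]{lt}.) Then
$0\le\Phi(y)\le C^q\|y\|^q$ and $\Phi(y+y')\ge\Phi(y)+\Phi(y')$ for $y,y'\in K$. Hence the
relation
$$
u\ r\ v\ \Leftrightarrow\ f(v)\le_K f(u)\ \text{ and }\
\varepsilon^q d(u,v)\le\Phi(f(u)-f(v))
$$
is reflexive and transitive. Let $f(X)\subset M+K$ with $M$ bounded. If $x\ r\ v$, then
$f(x)-f(v)\le_K f(x)-w$ for some $w\in M$, and (a) gives
$$
\varepsilon^qd(x,v)\le\Phi(f(x)-f(v))\le B:=C^q\sup_{w\in M}\|f(x)-w\|^q.
$$
We can now use the iteration of \cite{dhm}. Put $x_1:=x$ and choose $x_{n+1}$ so that
$$
x_n\ r\ x_{n+1},\qquad 2d(x_n,x_{n+1})\ge\sup\{d(x_n,v): x_n\ r\ v\}.
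$$
By superadditivity of $\Phi$ we have $\varepsilon^q\sum_n d(x_n,x_{n+1})\le B$, so $(x_n)$
converges to some $\bar x$. Since $f$ is msc, $f(\bar x)\le_K f(x_m)$ for all $m$. For
$m\ge n$ it follows that
$$
\Phi(f(x_n)-f(\bar x))\ge\Phi(f(x_n)-f(x_m))\ge\varepsilon^qd(x_n,x_m).
$$
Letting $m\to\infty$ we get $x_n\ r\ \bar x$ for all $n$, and $n=1$ gives (i). If the
intersection in (ii) is nonempty for some $z$, then $\bar x\ r\ z$. Thus $x_n\ r\ z$ and
$d(x_n,z)\le2d(x_n,x_{n+1})\to0$, so $z=\bar x$.

(b)$\Rightarrow$(c). Continuous mappings are msc because $K$ is closed.

(c)$\Rightarrow$(a). Suppose that (a) fails. By homogeneity, for each $n$ there are $y_n\in Y$
with $\|y_n\|\le2^{-n}$ and a finite family of pairs $(t,k)\in(0,\infty)\times D$ with
$\sum t^q=1$ and $\sum tk\le_K y_n$. List these families one after another as
$(t_i,d_i)_{i\ge1}$ and put
$$
s_m:=\sum_{i\le m}t_i^q,\qquad X:=\{s_m:m\ge1\},\qquad f(s_m):=-\sum_{i\le m}t_id_i .
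$$
Since $s_m\to\infty$, the set $X$ is closed and discrete. The mapping $f$ is $K$-bounded,
because for each $m$ we have $-(y_1+\dots+y_n)\le_K f(s_m)$ when $n$ is large. Finally,
$f(s_m)=f(s_{m+1})+|s_{m+1}-s_m|^{1/q}d_{m+1}$, so no point satisfies (ii).
\end{proof}

For $q=1$, condition (a) reads $0\notin\cl(\conv D+K)$. Thus the hypothesis of \cite{bz},
applied to the convex hull, is necessary.

We say that $K$ has {\em property $(V_q)$} if the conditions of Theorem \ref{evp} hold for
$D=S_K$. In particular, $(V_1)$ means that \eqref{all} can be achieved for all $X$ and $f$.

\begin{corollary}\label{vq}
A closed cone $K$ has $(V_q)$ if and only if there is $C>0$ such that
\begin{equation}\label{lowerq}
\Big(\sum_{i=1}^n\|k_i\|^q\Big)^{1/q}\le C\Big\|\sum_{i=1}^nk_i\Big\|
\quad\text{for all } n \text{ and } k_1,\dots,k_n\in K.
\end{equation}
Every such cone is normal, and $K$ has $(V_1)$ if and only if it is well based.
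\end{corollary}

\begin{proof}
Inequality \eqref{lowerq} is a special case of (a). Conversely, (a) follows by applying
\eqref{lowerq} to the vectors $t_id_i$ together with $y-\sum t_id_i$. The case $n=2$ gives
normality. For $q=1$, \eqref{lowerq} says that $\|\cdot\|\ge1/C$ on $\conv S_K$.
\end{proof}

{\em Examples.}
\begin{enumerate}
\item The positive cone of $\ell_p$ or $L_p[0,1]$, $1\le p<\infty$, has $(V_q)$ exactly for
$q\ge p$. Indeed, $\sum k_i^p\le(\sum k_i)^p$ pointwise, with equality for disjoint supports.
\item In a space of cotype $q$ every closed normal cone has $(V_q)$, since by \eqref{normal}
we have $\|\sum\pm k_i\|\le2C\|\sum k_i\|$ for all choices of signs.
\item Let $1\le p\le2$. Regard $\ell_p$ as the $\ell_p$-sum of the spaces $L_p(\{-1,1\}^n)$,
$n\in\mathbb N$, with the uniform probability measures. The coordinate functions $r_{n,i}$,
$i\le n$, form a normalized $1$-unconditional sequence, so the closure of the cone they
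generate is normal. As $\|\sum_{i\le n}r_{n,i}\|\le\sqrt n$, it fails $(V_q)$ for all $q<2$.
\end{enumerate}

\begin{proposition}\label{spaces}
Every closed normal cone in a Banach space $Y$ has $(V_1)$ if and only if $Y$ contains no
isomorphic copy of $\ell_1$ and no normalized weakly null sequence in $Y$ generates a normal
cone. Such a space contains no unconditional basic sequence.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma \ref{weak} and Corollary \ref{vq}. Necessity follows from
Example 3 and from the fact that a well based cone contains no normalized weakly null
sequence. A normalized unconditional basic sequence generates a normal cone, and it either is
weakly null or has a subsequence equivalent to the unit vector basis of $\ell_1$.
\end{proof}

\section{Two Banach spaces}
Let $\Gamma:=\{(k,l)\in\mathbb N^2:l\le k\}$. We call $k$ the {\em level} of $(k,l)$. Let
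$c_{00}$ be the space of finitely supported real functions on $\Gamma$, with unit vectors
$e_\gamma$, and let $Q$ be the set of its rational-valued elements. Put
$\langle\phi,x\rangle:=\sum_\gamma\phi(\gamma)x(\gamma)$, and let $|\phi|$ denote the
pointwise modulus of $\phi$.

The {\em range} of $x\ne0$ is the smallest interval of $\mathbb N$ containing the levels of
all points in the support of $x$. The range of a pair of vectors is the smallest interval
containing both ranges. Nonzero vectors, or pairs, are {\em successive} if each range lies
entirely to the left of the next one. We then write $x_1<x_2<\cdots$. An infinite sequence of
successive vectors is a {\em block sequence}. For an interval $E\subset\mathbb N$, the vector
$Ex$ agrees with $x$ on the levels in $E$ and vanishes elsewhere.

Put
$$
m_1:=4,\qquad t_j:=2\log_2m_j,\qquad n_j:=m_{j+1}:=m_j^{t_j}.
$$
Then $t_j\ge4$ is an integer, $2^{t_j}=m_j^2$, $m_{j+1}\ge m_j^4$ and $\sum_j1/m_j\le1$.
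There are countably many tuples $(j,\phi_1,\dots,\phi_i)$ with $j$ odd, $i\ge0$ and
$\phi_1,\dots,\phi_i\in Q$. Fix an injection $\sigma$ from these tuples into the even integers
such that $\sigma(j,\phi_1,\dots,\phi_i)\ge j+3$.

Fix $\nu\in\{0,1\}$. We define subsets $W^s$ and $W_j^s$ of $Q$, increasing with $s$. Let
$W^0:=\{0\}\cup\{\pm e_\gamma:\gamma\in\Gamma\}$ and $W_j^0:=\{0\}$. The set $W_j^{s+1}$
consists of $0$ and of the following elements.
\begin{enumerate}
\item[(W1)] For even $j$: all $m_j^{-1}\sum_{l\le L}\phi_l$, where $L\le n_j$ and
$\phi_1<\dots<\phi_L$ belong to $W^s$.
\item[(W2)] For odd $j$: all $\pm m_j^{-1}E\sum_{l\le L}\phi_l$, where $E$ is an interval,
$L\le n_j$, $\phi_1<\dots<\phi_L$, and $\phi_l\in W^s_{\sigma(j,\phi_1,\dots,\phi_{l-1})}$ for
each $l$.
\item[(W3)] For odd $j$, and only if $\nu=1$: all $\pm m_j^{-1}E\sum_{l\le L}|\phi_l|$, with
$E$ and $\phi_l$ as in (W2).
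\end{enumerate}
The set $W^{s+1}$ is the union of $W^s$, of all the sets $W_j^{s+1}$ and, only if $\nu=0$, of
the set of rational convex combinations of elements of $W^s$. Put $W:=\bigcup_sW^s$,
$W_j:=\bigcup_sW_j^s$ and
$$
\|x\|:=\sup_{\phi\in W}\langle\phi,x\rangle,\qquad
p_j(x):=\sup_{\phi\in W_j}\langle\phi,x\rangle\qquad(x\in c_{00}).
$$

Induction on $s$ gives the following facts. The sets $W^s$ and $W_j^s$ are symmetric and
closed under $\phi\mapsto E\phi$. If $\nu=1$, they are also closed under $\phi\mapsto|\phi|$.
Hence, for every $j$, each element of $W_j^{s+1}$ is $m_j^{-1}$ times a sum of at most $n_j$
successive elements of $W^s$. On each level $k$, the sum $\sum_l|\phi(k,l)|$ is at most $1$
for $\phi\in W$ and at most $1/m_j$ for $\phi\in W_j$.

Thus $\|\cdot\|$ is a norm, it equals the maximum norm on vectors supported on a single level,
and $\|Ex\|\le\|x\|$. The $p_j$ are seminorms with $p_j(x)\le\|x\|$ and
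$p_j(x)\le\|x\|_{\ell_1}/m_j$. Let $Y_\nu$ be the completion of $(c_{00},\|\cdot\|)$ and let
$\|\cdot\|_*$ be the dual norm. The levels form a finite-dimensional decomposition of
$Y_\nu$. By (W1) and duality, for even $j$ and $L\le n_j$,
\begin{equation}\label{lower}
\sum_{l\le L}\|E_lx\|\le m_j\|x\|,\qquad
\Big\|\sum_{l\le L}\psi_l\Big\|_*\le m_j\max_{l}\|\psi_l\|_*
\end{equation}
whenever $E_1,\dots,E_L$ are disjoint intervals and $\psi_1<\dots<\psi_L$ are in $c_{00}$.

For $\nu=0$ we also have
\begin{equation}\label{rational}
\psi\in Q,\ \ \|\psi\|_*<1\ \ \Rightarrow\ \ \psi\in W.
\end{equation}
Indeed, let $E$ be the range of $\psi\neq0$. The dual unit ball of the finite-dimensional
space $Ec_{00}$ is $\cl\conv(EW)$. Being an interior point of it, $\psi$ lies in $\conv(EW)$.
So $\psi$ is a convex combination of affinely independent points of $W$. The coefficients are
the unique solution of a rational linear system, and hence are rational.

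The first lemma is a form of the basic inequality of \cite{atod,atol}. We write
$x_I:=\sum_{i\in I}x_i$.

\begin{lemma}\label{basic}
Let $j\in\mathbb N$, $n=n_j$, $a,b>0$, and let $x_1<\dots<x_n$ satisfy $\|x_i\|\le a$. Assume
that
$$
p_h(x_I)\le4a+b|I|\quad\text{for all } h\ge j\text{ and all intervals }
I\subset\{1,\dots,n\}.
$$
Then $x:=\frac1n\sum_ix_i$ satisfies $\|x\|\le4a/m_j^2+b$, and $p_h(x)\le4a/m_j^2+b/m_h$ for
$h<j$.
\end{lemma}

\begin{proof}
Put $\theta:=1-2/t_j\in(0,1)$, so that $m_j^{1-\theta}=2$ and $n^{1-\theta}=m_j^2$. We show by
induction on $s$ that
\begin{equation}\label{ind}
\langle\phi,x_I\rangle\le4a|I|^\theta+b|I|
\quad\text{for all }\phi\in W^s\text{ and all intervals }I.
\end{equation}
This is clear for $s=0$, it is preserved by convex combinations, and it holds by assumption
for $\phi\in W_h$ with $h\ge j$. There remains the case $\phi\in W_h^{s+1}$ with $h<j$. Here
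$\phi=m_h^{-1}\sum_{l\le L}\phi_l$, with $\phi_1<\dots<\phi_L$ in $W^s$ and $L\le n_h\le m_j$.

If the range of $x_i$ meets the ranges of two of the $\phi_l$, then it contains the right
endpoint of one of them. The number of such $i\in I$ is therefore at most
$\min(L,|I|)\le L^{1-\theta}|I|^\theta\le2|I|^\theta$, and for each of them
$\langle\phi,x_i\rangle\le a$. Let $I_l$ be the set of those $i\in I$ for which the range of
$x_i$ meets the range of $\phi_l$ and no other of these ranges. The $I_l$ are disjoint
intervals, and $\sum_l|I_l|^\theta\le L^{1-\theta}|I|^\theta\le2|I|^\theta$ by H\"older's
inequality. Since $m_h\ge4$, the induction hypothesis gives
\begin{equation}\label{ind2}
\langle\phi,x_I\rangle\le2a|I|^\theta+\frac{8a|I|^\theta+b|I|}{m_h}
\le4a|I|^\theta+\frac{b|I|}{m_h}.
\end{equation}
This proves \eqref{ind}. Now take $I=\{1,\dots,n\}$ in \eqref{ind} and \eqref{ind2}, and
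divide by $n$.
\end{proof}

We call $(x,\psi)$ an {\em $N$-pair} if $\psi\in W$, $\langle\psi,x\rangle\ge1/2$ and
$x=\frac1N(v_1+\dots+v_N)$ with $v_1<\dots<v_N$ and $\|v_i\|\le1$. In that case $\|x\|\le1$
and
\begin{equation}\label{average}
p_h(x)\le2/m_h\quad\text{whenever } n_h\le N.
\end{equation}
Indeed, if $\phi_1<\dots<\phi_L$ are in $W$ and $L\le N$, then the ranges of $\phi_l$ and $v_i$
meet for at most $L+N\le2N$ choices of $(l,i)$.

In the next two lemmas $(u_i)$ is a block sequence, $P$ is the cone it generates, and
$R\in\mathbb N$. A pair lies {\em beyond $R$} if its range is contained in $(R,\infty)$.

\begin{lemma}\label{pairs}
For every $N$ there is an $N$-pair $(x,\psi)$ beyond $R$ with $x\in P$. If $\nu=0$ and all
$u_i$ are in $Q$, there is also one with $\psi\in P$.
\end{lemma}

\begin{proof}
We use James's blocking argument. Discard the finitely many $u_i$ whose ranges meet $[1,R]$.
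Choose an even $j$ with $m_j\ge N$ and put $t:=t_j$, so that $N^t\le n_j$.

Normalize the $u_i$. Split $u_1,\dots,u_{N^t}$ into consecutive groups of $N$ vectors and
replace each group by its average. After $t$ such steps one vector is left, and by
\eqref{lower} its norm is at least $1/m_j>2^{-t}$. Hence some group $v_1<\dots<v_N$ occurring
in this process satisfies $\|\frac1N\sum v_i\|>\frac12\max\|v_i\|$. Rescale it so that
$\max\|v_i\|=1$ and put $x:=\frac1N\sum v_i\in P$. Take $\psi\in W$ with
$\langle\psi,x\rangle>1/2$ and restrict it to the range of $x$.

For the second assertion, multiply the $u_i$ by positive rationals so that
$1\le\|u_i\|_*\le2$, and repeat the process with sums instead of averages. By \eqref{lower},
the last vector has dual norm at most $2m_j<2^t$. Hence some group $w_1<\dots<w_N$ in
$P\cap Q$ satisfies $\|\sum w_i\|_*<2\min\|w_i\|_*$. After multiplication by a positive
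rational, $\psi:=\sum w_i$ satisfies $\|\psi\|_*<1$, while $\|w_i\|_*>1/2$ for all $i$. By
\eqref{rational}, $\psi\in W$. Choose $v_i$, with range inside that of $w_i$, such that
$\|v_i\|\le1$ and $\langle w_i,v_i\rangle>1/2$. Then $(\frac1N\sum v_i,\psi)$ is an $N$-pair.
\end{proof}

\begin{definition}
Let $j$ be even. A pair $(z,\phi)\in c_{00}\times W_j$ is {\em $j$-exact} if
$$
\langle\phi,z\rangle=1,\qquad\|z\|\le6,\qquad
p_h(z)\le6/m_{\min(h,j)}\ \text{ for all } h\ne j.
$$
It is {\em balanced} if, in addition, $\big|\langle|\phi|,z\rangle\big|\le1/m_j$.
\end{definition}

\begin{lemma}\label{exact}
Let $j$ be even. Beyond $R$ there exist
\begin{enumerate}
\item[(a)] a $j$-exact pair $(z,\phi)$ with $z\in P$;
\item[(b)] if $\nu=0$ and all $u_i$ are in $Q$, a $j$-exact pair $(z,\phi)$ with $\phi\in P$;
\item[(c)] if $\nu=1$, a balanced $j$-exact pair $(z,\phi)$ with $z\in P-P$.
\end{enumerate}
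Moreover, $P$ is not well based in $Y_\nu$.
\end{lemma}

\begin{proof}
Put $n:=n_j$. Using Lemma \ref{pairs}, choose alternately integers $h_1<\dots<h_{n+1}$ and
successive pairs $(x_i,\psi_i)$, $i\le n$, beyond $R$, such that $(x_i,\psi_i)$ is an
$m_{h_i}$-pair and $m_{h_{i+1}}\ge n\|x_i\|_{\ell_1}$. In case (a) take $x_i\in P$, and in
case (b) take $\psi_i\in P$.

In case (c) start as in (a). Since $|\psi_i|\in W$, the numbers
$c_i:=\langle|\psi_i|,x_i\rangle$ lie in $[-1,1]$. Replacing $(x_i,\psi_i)$ by
$(-x_i,-\psi_i)$ gives again an $m_{h_i}$-pair and changes the sign of $c_i$. Choosing the
signs one at a time, we arrange that $|\sum_ic_i|\le1$.

Fix $h$. If $h<h_i$, then $p_h(x_i)\le2/m_h$ by \eqref{average}. If $h\ge h_{i+1}$, then
$p_h(x_i)\le\|x_i\|_{\ell_1}/m_h\le1/n$. At most one index $i$ is not covered, and for it
$p_h(x_i)\le1$. Therefore
\begin{equation}\label{ris}
p_h(x_I)\le2+2|I|/m_h\quad\text{for all } h\text{ and } I.
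\end{equation}
Let $x:=\frac1n\sum x_i$. Lemma \ref{basic} with $a=1$ and $b=2/m_j$ gives $\|x\|\le3/m_j$
and, for $h<j$, $p_h(x)\le3/(m_jm_h)$, because $4m_h\le m_j$. For $h>j$, \eqref{ris} gives
$p_h(x)\le4/m_{j+1}\le3/m_j^2$.

The functional $\phi:=m_j^{-1}\sum\psi_i$ belongs to $W_j$, and
$\langle\phi,x\rangle\ge1/(2m_j)$. Hence $(z,\phi)$, with $z:=x/\langle\phi,x\rangle$, is
$j$-exact. In case (c) we have $|\langle|\phi|,z\rangle|\le2|\sum c_i|/n\le1/m_j$.

Finally, suppose that $\langle y^*,u\rangle\ge\|u\|$ for all $u\in P$. For the vectors of case
(a) we get $1/2\le\frac1n\sum\|x_i\|\le\langle y^*,x\rangle\le3\|y^*\|_*/m_j$, which is false
for large $j$.
\end{proof}

\begin{lemma}\label{dependent}
Let $j$ be odd and $n=n_j$. Let $(z_i,\phi_i)$, $i\le n$, be successive pairs such that
$(z_i,\phi_i)$ is $j_i$-exact, where $j_i:=\sigma(j,\phi_1,\dots,\phi_{i-1})$. If $\nu=1$,
assume that they are balanced. Then
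$$
\Big\|\sum_{i\le n}\phi_i\Big\|_*\le m_j,\qquad
\Big\|\sum_{i\le n}z_i\Big\|\ge\frac n{m_j},\qquad
\Big\|\sum_{i\le n}(-1)^iz_i\Big\|\le\frac{25n}{m_j^2}.
$$
\end{lemma}

\begin{proof}
The first two inequalities hold because $m_j^{-1}\sum\phi_i\in W$ by (W2). For the third we
check the assumption of Lemma \ref{basic} with $x_i:=(-1)^iz_i$, $a:=6$ and $b:=6/m_{j+1}$.
This suffices, since $24/m_j^2+6/m_{j+1}\le25/m_j^2$.

Let $h>j$. The numbers $j_i$ are distinct. Considering separately the indices with $j_i<h$,
$j_i=h$ and $j_i>h$, we obtain
$$
p_h(x_I)\le\sum_{k<h}\frac6{m_k}+6+\frac{6|I|}{m_h}\le12+b|I|.
$$

Now let $h=j$. A nonzero element of $W_j$ has the form $\pm m_j^{-1}\sum_{l\le L}E\chi_l$ with
$L\le n$. Here $\psi_1,\dots,\psi_L$ is a sequence as in (W2), and either $\chi_l=\psi_l$ for
all $l$, or $\nu=1$ and $\chi_l=|\psi_l|$ for all $l$. In both cases $E\chi_l\in W_{h_l}$,
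where $h_l:=\sigma(j,\psi_1,\dots,\psi_{l-1})$. We estimate
$$
\sum_{l\le L}\ \sum_{i\in I}\ (-1)^i\langle E\chi_l,z_i\rangle .
$$
By exactness, the terms with $h_l\ne j_i$ have total modulus at most $6n^2/m_{j+3}\le1$. If
$h_l=j_i$, then the injectivity of $\sigma$ gives $l=i$ and $\psi_k=\phi_k$ for $k<i$. So there
is $i_0\le L$ such that the remaining terms are those with $l=i\in I$ and $i\le i_0$, and
$\psi_i=\phi_i$ for $i<i_0$.

Set aside $i_0$, and also the at most two indices $i$ for which $E$ meets the range of
$(z_i,\phi_i)$ without containing it. These terms have total modulus at most $18$. The terms
for which $E$ misses that range vanish. The indices which are left form an interval $J$, and
their contribution is
$$
\sum_{i\in J}(-1)^i\qquad\text{or}\qquad\sum_{i\in J}(-1)^i\langle|\phi_i|,z_i\rangle .
$$
Both sums have modulus at most $1$, the second one because the pairs are balanced. Hence
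$p_j(x_I)\le20/m_j\le4a$.
\end{proof}

\section{Vector variational principle in all directions}
Recall that a Banach space is {\em hereditarily indecomposable} if no two of its
infinite-dimensional closed subspaces form a topological direct sum.

\begin{proposition}\label{reflexive}
The spaces $Y_0$ and $Y_1$ are reflexive and hereditarily indecomposable.
\end{proposition}

\begin{proof}
The decomposition into levels is boundedly complete by \eqref{lower}, since
$n_j/m_j\to\infty$. If it were not shrinking, there would be $y^*\in Y_\nu^*$ and a block
sequence $(u_i)$ with $\langle y^*,u_i\rangle\ge\|u_i\|$ for all $i$. The cone generated by
$(u_i)$ would be well based, contrary to Lemma \ref{exact}. So $c_{00}$ is dense in $Y_\nu^*$,
and $Y_\nu$ is reflexive by (F3).

Let $(y_i)$ be a normalized weakly null sequence in $Y_\nu$ and let $0<\delta<1$. By the
gliding hump argument, after passing to a subsequence there is a block sequence
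$(u_i)\subset Q$ with $\sum_i\|y_i-u_i\|/\|u_i\|\le\delta$. Since interval projections are
contractions,
\begin{equation}\label{hump}
\Big\|\sum_ia_i(y_i-u_i)\Big\|\le\delta\Big\|\sum_ia_iu_i\Big\|
\quad\text{for all finite sequences }(a_i).
\end{equation}
The same argument applies in $Y_\nu^*$.

Suppose that two infinite-dimensional closed subspaces $Z,Z'$ form a topological direct sum.
Then $\|u\|+\|v\|\le C\|u+v\|$ for some $C$ and all $u\in Z$, $v\in Z'$. Both subspaces
contain normalized weakly null sequences. By \eqref{hump} with $\delta$ small, the same
inequality, with a larger $C$, holds for the linear spans of two block sequences. Fix an odd
$j$. Using Lemma \ref{exact}(a) or (c), choose pairs as in Lemma \ref{dependent} one after
another, with $z_i$ in the first span for even $i$ and in the second for odd $i$. Then
\begin{equation}\label{uv}
u:=\sum_{i\text{ even}}z_i,\quad v:=-\sum_{i\text{ odd}}z_i
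\qquad\text{satisfy}\qquad\|u-v\|\ge\frac{m_j}{25}\|u+v\|>0.
\end{equation}
For large $j$ this is a contradiction.
\end{proof}

We now prove the main result.

\begin{theorem}\label{main}
Let $Y$ be the infinite-dimensional reflexive space $Y_0$, or its dual. Then every closed
normal cone in $Y$ is well based, and every closed generating cone in $Y$ has nonempty
interior.

Consequently, for a closed cone $K\subset Y$ the condition $0\notin\cl(S_K+K)$ is equivalent
to the existence of $c>0$ with the following property. For every complete metric space $X$,
every msc and $K$-bounded $f:X\to Y$, every $x\in X$ and $\varepsilon>0$, some $\bar x\in X$
satisfies
\begin{enumerate}
\item[(i)] $(f(x)-K)\cap(f(\bar x)+c\,\varepsilon d(x,\bar x)S_K)\ne\emptyset$,
\item[(ii)] $(f(\bar x)-K)\cap(f(z)+\varepsilon d(z,\bar x)S_K)=\emptyset$ for all
$z\ne\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
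Suppose that $K\subset Y$ is closed and normal but not well based. Since $Y$ is reflexive,
Lemma \ref{weak} provides a weakly null sequence in $S_K$. By \eqref{hump}, a subsequence of
it is equivalent to a block sequence $(u_i)\subset Q$. The cone $P$ generated by $(u_i)$ is
therefore normal in $Y$. Fix an odd $j$ and let $n=n_j$.

Let $Y=Y_0$. Apply Lemma \ref{exact}(a) alternately to the sequences $(-u_i)$ and $(u_i)$ to
obtain pairs as in Lemma \ref{dependent} with $z_i\in(-1)^iP$. Both vectors $u,v$ in
\eqref{uv} then belong to $P$. For large $j$ this contradicts \eqref{normal}.

Let $Y=Y_0^*$. By Lemma \ref{exact}(b), there are pairs as in Lemma \ref{dependent} with all
$\phi_i\in P$. The vectors $u:=\sum_{i\text{ even}}\phi_i$ and
$v:=\sum_{i\text{ odd}}\phi_i$ belong to $P$, and $\|u+v\|_*\le m_j$. On the other hand,
$$
n=\Big\langle u-v,\sum_{i\le n}(-1)^iz_i\Big\rangle\le\frac{25n}{m_j^2}\,\|u-v\|_* ,
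$$
so $\|u-v\|_*\ge m_j^2/25$. For large $j$ this again contradicts \eqref{normal}. The first
assertion is proved for both spaces.

Let $K\ne Y$ be closed and generating. By (F1), $K^*$ is a closed normal cone in $Y^*$, and so
it is well based. By reflexivity there is $e\in Y$ with $\langle y^*,e\rangle\ge\|y^*\|$ for
all $y^*\in K^*$. If $\|y\|\le1$, then $\langle y^*,e+y\rangle\ge0$ for all $y^*\in K^*$, and
hence $e+y\in K$ by separation. Thus $e$ is an interior point of $K$.

Finally, $0\notin\cl(S_K+K)$ if and only if $K$ is normal. In that case $K$ is well based, so
by Corollary \ref{vq} condition (b) of Theorem \ref{evp} holds with $q=1$ and $D=S_K$. This
gives (ii). It also gives (i) with $c=1/C$, because an element of $K$ of norm at least
$t\ge0$ lies in $tS_K+K$. Conversely, (ii) implies condition (c) of Theorem \ref{evp}, and then
$K$ is normal by Corollary \ref{vq}.
\end{proof}

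As in \cite{bz}, conclusion (i) localizes $\bar x$. If $\lambda>0$ and $x$ is an approximate
solution in the sense that $(f(x)-c\,\varepsilon\lambda S_K-K)\cap f(X)=\emptyset$, then
$d(x,\bar x)<\lambda$.

The second space shows that the last assertion of Proposition \ref{spaces} has no converse.

\begin{theorem}\label{second}
The reflexive hereditarily indecomposable space $Y_1$ contains a closed cone $K$ such that
$\|u\|\le\|u+v\|$ for all $u,v\in K$, and such that $(V_q)$ fails for every $1\le q<\infty$.
\end{theorem}

\begin{proof}
Let $K$ be the closure of the set of nonnegative elements of $c_{00}$. If $u,v\in c_{00}$ are
nonnegative and $\phi\in W$, then $|\phi|\in W$ and
$\langle\phi,u\rangle\le\langle|\phi|,u+v\rangle\le\|u+v\|$. Hence $\|u\|\le\|u+v\|$, and this
inequality extends to $K$ by continuity. For each $k$, the vectors
$e_{(k,1)},\dots,e_{(k,k)}$ belong to $S_K$ and their sum has norm $1$. So \eqref{lowerq}
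fails for every $q$.
\end{proof}

\section{Comments}
A cone in a locally convex space is nuclear in the sense of Isac \cite{isac} if each
continuous seminorm is majorized on it by a continuous linear functional. In a normed space
these are the well based cones. In a nuclear space every normal cone is nuclear, see
\cite{hyers}. Since infinite-dimensional Banach spaces are not nuclear, Theorem \ref{main}
shows that this property does not characterize nuclear spaces.

The constant $c$ in Theorem \ref{main} is obtained from \eqref{lowerq}, and the constant there
is not controlled by the normality constant. On the nonnegative vectors of the $k$th level of
$Y_0$ the norm is monotone, while \eqref{lowerq} with $q=1$ requires $C\ge k$. The theorem
implies that no normal cone in $Y_0$ contains infinitely many of these orthants. In $Y_1$ one
normal cone contains them all.

By the examples of Section 3, all closed normal cones of $\ell_p$ have $(V_q)$ if and only if
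$q\ge\max(p,2)$. For $Y_0$ the corresponding threshold is $1$. We do not know whether there is
a Banach space for which it lies strictly between $1$ and $2$.

\end{document}
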